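\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\rP}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\app}{\varepsilon_{\mathrm{app}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On optimal eligibility traces for stopping and control\\ with linear function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

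\begin{document}
\maketitle

\begin{abstract}
We determine how far eligibility traces can reduce the approximation error of Q-learning with linear features. For optimal stopping with discount factor $\gamma$, we show that Q($\lambda$) with uncut traces converges on every instance if $2\gamma^2\lambda^2<1+\sqrt{1-\gamma^2}$, and can diverge under the opposite strict inequality. With $\lambda=1/2$, its $L^2$ error after $n$ steps is at most $(2-\gamma)/(2\sqrt{1-\gamma})$ times the error of the best linear approximation, plus a term of order $n^{-1/2}$ that does not depend on the number of states. This improves the factor $1/\sqrt{1-\gamma^2}$ of Tsitsiklis and Van Roy. We prove that no estimator based on a trajectory has such a guarantee with a smaller factor. More generally, we find the optimal factor for control over any convex class of policies. It is determined by a ball enclosing the class, and the center of this ball gives the optimal trace coefficients.
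\end{abstract}

\section{Introduction}

In policy evaluation, the role of eligibility traces is well understood. TD($\lambda$) \cite{sutton88} with linear features converges for every $\lambda\in[0,1]$. The $L^2$ error of its limit is at most
\[
\frac1{\sqrt{1-\kappa_\lambda^2}},\qquad \kappa_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},
\]
times the distance from the value function to the span of the features \cite{tvr97,bhandari}. A multiplier of this kind is called an \emph{approximation factor}. The one above equals $1/\sqrt{1-\gamma^2}$ at $\lambda=0$ and decreases to $1$ as $\lambda\to1$.

In control, even one-step Q-learning may diverge \cite{baird}. The classical exception is optimal stopping, where Tsitsiklis and Van Roy \cite{tvr99} proved convergence with approximation factor $1/\sqrt{1-\gamma^2}$. Later work gave faster algorithms and finite-time bounds \cite{choi,yu,bhandari,zap}, all for the same one-step fixed point. To our knowledge, it has remained open for which $\lambda$ traces can be added without losing convergence, and whether any method can lower the factor. The obstacle is that a maximum does not commute with a conditional expectation, so powers of the Bellman operator cannot be sampled along one path. We therefore ask:
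\begin{quote}\itshape
Does the theory of TD($\lambda$) extend to optimal stopping, and what is the smallest approximation factor that can be obtained from a trajectory when the state space is large?
\end{quote}

\textbf{Our contribution} is an exact answer to both parts. Q($\lambda$) with uncut traces converges for all discount factors if and only if $\lambda\le1/\sqrt2$, and we find its stability region for each $\gamma$ (Theorem~\ref{thm:region}). The factor of TD($\lambda$) carries over for $\lambda\le1/2$ (Theorem~\ref{thm:upper}). At $\lambda=1/2$ it equals
\begin{equation}\label{eq:stopfactor}
\frac{2-\gamma}{2\sqrt{1-\gamma}},
\end{equation}
and every estimator with a smaller factor has a statistical error that grows polynomially with the number of states (Theorem~\ref{thm:lower}). We prove these matching bounds for control over an arbitrary convex class of policies, of which optimal stopping is the simplest example.

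\subsection{Related works}

Watkins's Q($\lambda$) \cite{watkins} cuts the trace after a non-greedy action. The version that never cuts is called naive Q($\lambda$) in \cite{suttonbarto}. Harutyunyan et al.\ \cite{harutyunyan} analyzed it for tabular MDPs and $\lambda<(1-\gamma)/(2\gamma)$, a range that vanishes as $\gamma\to1$. Operators with general trace coefficients were studied in \cite{retrace}. Thus the update rule below is known, and our results concern its tuning, stability and optimality under function approximation. For finite-horizon stopping, multi-step regression targets appear in \cite{ls,egloff}. The bound in \cite{egloff} deteriorates exponentially with the look-ahead. Stability conditions for one-step linear Q-learning are given in \cite{melo,chen,leelim}.

Optimal approximation factors have been studied for policy evaluation, from independent transitions in \cite{mou,amortila} and from a path in \cite{duan}. The Bellman equation is linear there. Our lower bound is caused by its nonlinearity.

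Several tools in our proofs are standard. We pass from a contraction to an approximation factor by the Pythagorean argument of \cite{tvr99}. Subtracting the central slope of a nonlinearity is the loop transformation of feedback theory \cite{zames}. We treat Markovian noise by the Poisson equation \cite{bmp}, combined with strong monotonicity and without a projection step, as Rubtsov et al.\ \cite{rubtsov} do for one-step entropy-regularized Q-learning. Hiding a signal among many states is used in the lower bounds of \cite{mou,foster}, and our testing bound is the usual second-moment calculation \cite{ingster}.

\paragraph{Notations.} For a probability vector $\nu$, we write $\ip{x}{y}_\nu=\sum_a\nu(a)x(a)y(a)$ and $\|x\|_\nu=\ip xx_\nu^{1/2}$. The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The vector of ones is $\one$, and $x^+$ is the coordinatewise positive part. Total variation distance is denoted by $d_{\mathrm{tv}}$.

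\section{Main results}

\subsection{Q-learning with uncut traces}

Fix a discount factor $\gamma\in(0,1)$, an action set $\cA$ and a behavior distribution $\nu$ on $\cA$. The learner observes $n$ transitions of one trajectory. At time $t$ the action $a_t$ is drawn from $\nu$. The reward $r_t$ and the next state $s_{t+1}\in\cS$ are then drawn from a law that depends only on $(s_t,a_t)$. We denote the mean reward by $r(s,a)$ and the transition kernel by $\rP(s'\mid s,a)$.

We describe a decision at a state by its density $k\in\R^{\cA}$ with respect to $\nu$. Action $a$ is taken with probability $\nu(a)k(a)$, and the process is stopped with the remaining probability. The controller chooses $k$ from a set $\cK$ and receives a known bonus $g(s,k)$.

\begin{assum}\label{a:model}
The sets $\cS$ and $\cA$ are finite, $\nu$ has full support, $|r_t|\le1$ and $|g|\le1$. The set $\cK\subset\{k\ge0:\ip k\one_\nu\le1\}$ is compact and convex, and has more than one point.
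\end{assum}

The backup and the Bellman operator are
\[
\psi(s,q)=\sup_{k\in\cK}\{\ip kq_\nu+g(s,k)\},\qquad
(\cT Q)(s,a)=r(s,a)+\gamma\sum_{s'}\rP(s'\mid s,a)\,\psi\big(s',Q(s',\cdot)\big).
\]
The map $\psi(s,\cdot)$ is nondecreasing and $1$-Lipschitz in the supremum norm. Hence $\cT$ is a $\gamma$-contraction in that norm. The goal is to estimate its fixed point $Q^\star$.

\emph{Optimal stopping} is the case of one action and $\cK=[0,1]$. A stopping payoff $G$ corresponds to $g(s,k)=(1-k)G(s)$, so that $\psi(s,q)=\max\{G(s),q\}$. An ordinary MDP is obtained when $\cK$ is the set of all probability densities and $g=0$. A smaller set $\cK$ describes a trust region around the behavior policy. Entropy regularization is included through $g$.

\begin{assum}\label{a:mix}
The kernel $\rP_\nu(s'\mid s)=\sum_a\nu(a)\rP(s'\mid s,a)$ has an invariant law $\mu$. For some integer $\tmix\ge1$ and all $s,t$,
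\[
d_{\mathrm{tv}}\big(\rP_\nu^t(\cdot\mid s),\mu\big)\le4^{-\lfloor t/\tmix\rfloor}.
\]
\end{assum}

We also write $\mu$ for the law $\mu(s)\nu(a)$ on $\cS\times\cA$. Given features $\phi:\cS\times\cA\to\R^d$, set
\[
Q_\theta=\phi^\top\theta,\qquad \app=\min_\theta\|Q_\theta-Q^\star\|_\mu .
\]

\begin{assum}\label{a:feat}
We have $\|\phi(s,a)\|\le1$ for all $(s,a)$, and $\E_\mu[\phi\phi^\top]\succeq\sigma I$ for some $\sigma>0$.
\end{assum}

Algorithm~\ref{alg} has two parameters, a vector of trace coefficients $c\in\R^{\cA}$ and a window $m\in\{1,2,\dots,\infty\}$. We call the pair $(c,m)$ \emph{admissible} if $\gamma\|c\|_\nu<1$ and
\[
L:=6\sum_{0\le j<m}(\gamma\|c\|_\infty)^j(j+\tmix)<\infty .
\]
For $c=\lambda\one$ and $m=\infty$, the trace obeys $z_t=\gamma\lambda z_{t-1}+\phi(s_t,a_t)$. We refer to this case as Q($\lambda$).

\begin{algorithm}[ht]
\caption{Q-learning with uncut traces}\label{alg}
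\begin{algorithmic}
\STATE \textbf{Input:} coefficients $c$, window $m$, step sizes $(\alpha_t)$. Set $\theta_0=0$.
\FOR{$t=0,\dots,n-1$}
\STATE Observe $(s_t,a_t,r_t,s_{t+1})$.
\STATE $z_t=\sum_{j=0}^{\min(t,m-1)}\gamma^j\big(\prod_{i=t-j+1}^{t}c(a_i)\big)\phi(s_{t-j},a_{t-j})$
\STATE $\delta_t(\theta)=r_t+\gamma\psi\big(s_{t+1},Q_\theta(s_{t+1},\cdot)\big)-Q_\theta(s_t,a_t)$
\STATE $\theta_{t+1}=\theta_t+\alpha_tz_t\delta_t(\theta_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step sizes depend on a number $\rho\in(0,1]$, which is specified in each statement.

\begin{assum}\label{a:step}
The step sizes are $\alpha_t=2/(\rho(t+t_0))$, where $t_0=72L^2/\rho^2$.
\end{assum}

\subsection{Error bounds for Q-learning with traces}

Let $R(c)$ be the radius of the smallest ball centered at $c$ that contains $\cK$. For $\gamma\|c\|_\nu<1$, put
\[
R(c)=\max_{k\in\cK}\|k-c\|_\nu,\qquad
\kappa(c)=\frac{\gamma R(c)}{1-\gamma\|c\|_\nu},\qquad
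\kappa_m(c)=\kappa(c)+(\gamma\|c\|_\nu)^m\big(1-\kappa(c)\big).
\]
Thus $\kappa_\infty(c)=\kappa(c)$. Define the operators
\[
(\rP_cQ)(s,a)=\sum_{s'}\rP(s'\mid s,a)\ip c{Q(s',\cdot)}_\nu,\qquad
\cT_{c,m}Q=Q+\sum_{0\le j<m}(\gamma\rP_c)^j(\cT Q-Q).
\]
The update direction $F_t(\theta)=z_t\delta_t(\theta)$ has the steady-state mean
\[
\bar F(\theta)=\E_\mu\big[\phi\,(\cT_{c,m}Q_\theta-Q_\theta)\big].
\]
Traces can be viewed as solving a linear part of the Bellman equation exactly. Only the remainder, whose Lipschitz constant is at most $\gamma R(c)$, is bootstrapped. The next lemma makes this precise.

\begin{lemma}\label{lem:contraction}
Under A\ref{a:model}--A\ref{a:mix}, every admissible $(c,m)$ satisfies $\cT_{c,m}Q^\star=Q^\star$ and
\[
\|\cT_{c,m}Q-\cT_{c,m}Q'\|_\mu\le\kappa_m(c)\|Q-Q'\|_\mu\qquad\text{for all }Q,Q'.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $(c,m)$ be admissible with $\kappa(c)<1$. Under A\ref{a:model}--A\ref{a:step} with $\rho=\sigma(1-\kappa_m(c))$, for all $n\ge1$,
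\begin{equation}\label{eq:upper}
\E\|Q_{\theta_n}-Q^\star\|_\mu\le\frac{\app}{\sqrt{1-\kappa_m(c)^2}}+\frac{9L^2}{\rho^2\sqrt n}.
\end{equation}
\end{theorem}

\paragraph{Proof sketch.} By Lemma~\ref{lem:contraction}, $-\bar F$ is strongly monotone, so it has a unique zero $\theta_c$. The same lemma and the Pythagorean theorem bound $\|Q_{\theta_c}-Q^\star\|_\mu$ by the first term. For the second term, we correct $\|\theta_t-\theta_c\|^2$ by a solution of the Poisson equation and obtain a scalar recursion. Appendix~\ref{app:upper} contains the details.

\begin{remark}\label{rem:onestep}
For optimal stopping and $\lambda\le1/2$ we have $R(\lambda)=1-\lambda$, so $\kappa(\lambda)$ is exactly the modulus $\kappa_\lambda$ of TD($\lambda$). The gain over $\lambda=0$ is real, because the one-step bound is tight. To see this, let $\rP$ swap two states and let $G=0$. Take $e=(\cos x,\sin x)$ with $x\in(0,\pi/4)$ and $\sin2x=\gamma$, and set $\phi=\rP e$ and $r=e-\gamma\phi$. Then $Q^\star=e$ and $\ip\phi r_\mu=0$. The one-step fixed point is therefore $\theta=0$, and its error is $\app/\sqrt{1-\gamma^2}$. Adding a small holding probability gives A\ref{a:mix} and changes this ratio arbitrarily little.
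\end{remark}

\paragraph{Discussion.} The second term of \eqref{eq:upper} does not involve $|\cS|$. We have not optimized its dependence on the other parameters. The first term suggests choosing $c$ to minimize $\kappa(c)$, which leads to
\begin{equation}\label{eq:star}
\kappa^\star=\min_{\gamma\|c\|_\nu<1}\frac{\gamma\max_{k\in\cK}\|k-c\|_\nu}{1-\gamma\|c\|_\nu},\qquad
C^\star=\begin{cases}\big(1-(\kappa^\star)^2\big)^{-1/2},&\kappa^\star<1,\\ \infty,&\kappa^\star\ge1.\end{cases}
\end{equation}
Since $R(c)$ is at least half the diameter of $\cK$, the minimum is positive and is attained at some $c^\star$. This vector depends only on $(\gamma,\nu,\cK)$ and can be computed before any data are seen.

\subsection{Optimality of the approximation factor}

\paragraph{A hard stopping problem.} We first describe the source of the constant \eqref{eq:stopfactor}. Let the states be drawn independently and uniformly from a large set, with $\phi=1$ and $G=0$. Give each state a hidden sign $U(s)$, with average $\kappa=\gamma/(2-\gamma)$. Let the rewards be $\pm1$ with mean $\omega(U(s)-\kappa)$, for a small $\omega>0$. Since $\gamma\E[U^+]=\gamma(1+\kappa)/2=\kappa$, we get
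\[
Q^\star=\omega U,\qquad \|Q^\star\|_\mu=\omega,\qquad \app=\omega\sqrt{1-\kappa^2}.
\]
Until states repeat, the rewards look like fair coins, for which $Q^\star=0$ and $\app=0$. An estimator with a finite approximation factor must then return almost zero, and its error is almost $\app/\sqrt{1-\kappa^2}$. For a general set $\cK$, the sign $U$ is replaced by a random unit vector obtained from the dual of \eqref{eq:star}.

\paragraph{Lower bound.} An \emph{estimator} is any possibly randomized rule that maps the trajectory to a function $\widehat Q$ on $\cS\times\cA$. Its output need not be linear in the features. It may know everything about the instance except the reward distributions.

\begin{theorem}\label{thm:lower}
Fix $(\gamma,\nu,\cK)$ as in A\ref{a:model} and let $0\le C<C^\star$. There are positive constants $\tmix,\sigma,c_1,S_0$ with the following property. For all $S\ge S_0$, all $n\ge1$ and every estimator, some instance with at most $S$ states satisfies A\ref{a:model}--A\ref{a:feat} and
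\begin{equation}\label{eq:lower}
\E\|\widehat Q-Q^\star\|_\mu\ge C\,\app+c_1\min\Big\{1,\frac{S^{1/4}}{\sqrt n}\Big\}.
\end{equation}
The instance has $d=1$, $g=0$ and $s_0\sim\mu$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:family} provides a finite set $\mathcal O$, a constant $\varepsilon_0>0$ and, for every large $J$, an instance on $\mathcal O\times\{1,\dots,J\}$ with $g=0$. Its transitions and feature are fixed. Its mean reward function $r$ is drawn from a prior under which
\begin{equation}\label{eq:gap}
\E\big[\|Q^\star\|_\mu-C\app\big]\ge3\varepsilon_0 .
\end{equation}
Take $J=\lfloor S/|\mathcal O|\rfloor$ and define $\omega>0$ by $\omega^2=\min\{1,(1-\gamma)\varepsilon_0\sqrt J/n\}$. Rewards take the values $\pm1$ and are conditionally independent of the next state. Under $\mathsf P_0$ their means are zero. Under $\mathsf P_1$ we draw $r$ from the prior and use the means $\omega r$. By Lemma~\ref{lem:testing}, the two laws of the data are at total variation distance at most
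\[
\omega^2n/\sqrt J\le(1-\gamma)\varepsilon_0 .
\]

Under $\mathsf P_0$ we have $Q^\star=0$ and $\app=0$. If $\E_0\|\widehat Q\|_\mu\ge\omega\varepsilon_0$, this instance proves the claim. Suppose instead that $\E_0\|\widehat Q\|_\mu<\omega\varepsilon_0$, and put $Z=\min\{\|\widehat Q\|_\mu,\omega/(1-\gamma)\}$. The total variation bound gives $\E_1Z\le2\omega\varepsilon_0$.

Since $g=0$, multiplying $r$ by $\omega$ multiplies $Q^\star$ and $\app$ by $\omega$. In particular $\|Q^\star\|_\mu\le\omega/(1-\gamma)$ under $\mathsf P_1$, and hence $\|\widehat Q-Q^\star\|_\mu\ge\|Q^\star\|_\mu-Z$. With \eqref{eq:gap} this yields
\[
\E_1\big[\|\widehat Q-Q^\star\|_\mu-C\app\big]\ge3\omega\varepsilon_0-2\omega\varepsilon_0=\omega\varepsilon_0 .
\]
The same bound holds for at least one realization of $r$, which gives \eqref{eq:lower}.
\end{proof}

Call a finite factor $C$ \emph{attainable} if, for all $\tmix$ and $\sigma$, there are estimators $\widehat Q_n$ with
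\[
\limsup_{n\to\infty}\ \sup\big\{\E\|\widehat Q_n-Q^\star\|_\mu-C\app\big\}\le0 .
\]
The supremum is over all instances satisfying A\ref{a:model}--A\ref{a:feat} with the given $(\gamma,\nu,\cK,\tmix,\sigma)$.

\begin{corollary}\label{cor}
The infimum of the attainable factors is $C^\star$. It is finite if and only if $\gamma\max_{k\in\cK}\|k\|_\nu<1$. In the following cases Q($\lambda^\star$) attains it whenever it is finite.
\begin{enumerate}
\item[(i)] For optimal stopping, $\lambda^\star=1/2$ and $C^\star=(2-\gamma)/(2\sqrt{1-\gamma})$.
\item[(ii)] Let $\nu$ be uniform and let $\cK$ be a set of probability densities that is invariant under permutations of the actions. Put $\chi^2=\max_{k\in\cK}\|k-\one\|_\nu^2$. Then
\[
\lambda^\star=\Big(1-\frac{\gamma\chi^2}{1-\gamma}\Big)^{+},\qquad
C^\star=\begin{cases}
\sqrt{1+\gamma^2\chi^2/(1-\gamma)^2},&1+\chi^2\le\gamma^{-1},\\[2pt]
1/\sqrt{1-\gamma^2(1+\chi^2)},&\gamma^{-1}<1+\chi^2<\gamma^{-2},\\[2pt]
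\infty,&1+\chi^2\ge\gamma^{-2}.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} with $S\ge n^2$ excludes every $C<C^\star$. Theorem~\ref{thm:upper} with $c=c^\star$ and a large finite $m$ attains every $C>C^\star$. If $\gamma\|c^\star\|_\infty<1$, then $m=\infty$ attains $C^\star$ itself. Next, $\kappa(c)<1$ means $\gamma(R(c)+\|c\|_\nu)<1$. By the triangle inequality the left side is smallest at $c=0$, which gives the finiteness criterion.

In (i), $\kappa(\lambda)=\gamma\max\{|\lambda|,|1-\lambda|\}/(1-\gamma|\lambda|)$ decreases up to $\lambda=1/2$ and increases afterwards. Thus $\kappa^\star=\gamma/(2-\gamma)$.

In (ii), averaging $c$ over permutations increases neither of the convex functions $R(c)$ and $\|c\|_\nu$. So we may take $c=\lambda\one$, for which $R(c)^2=\chi^2+(1-\lambda)^2$. Values of $\lambda$ outside $[0,1]$ are worse than the nearest endpoint. With $x=1-\lambda\in[0,1]$ we have
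\[
\kappa(\lambda\one)=\frac{\gamma\sqrt{\chi^2+x^2}}{1-\gamma+\gamma x}.
\]
The derivative in $x$ has the sign of $(1-\gamma)x-\gamma\chi^2$. Substituting $x=\min\{1,\gamma\chi^2/(1-\gamma)\}$ gives the formulas.
\end{proof}

\paragraph{Discussion.} Part (i) separates stopping from policy evaluation. A long trajectory brings the factor down to $1$ in policy evaluation, whereas in stopping the order $(1-\gamma)^{-1/2}$ is unavoidable. The ratio between the factor of \cite{tvr99} and the optimal one exceeds $1$ for every $\gamma$ and tends to $\sqrt2$ as $\gamma\to1$.

In part (ii), $\chi^2$ is the largest chi-square divergence between an allowed policy and the behavior policy. The gain from traces can be unbounded here: for $\chi=1-\gamma$ the optimal factor is at most $\sqrt2$, while the one-step bound is of order $(1-\gamma)^{-1/2}$. In the middle regime, one-step Q-learning is exactly optimal. An unconstrained MDP has $\chi^2=|\cA|-1$, so no finite factor is attainable once $\gamma^2|\cA|\ge1$.

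Entropy regularization can justify a small trust region. Suppose that $g(s,k)=-\tau\ip k{\log k}_\nu$ and that $Q^\star(s,\cdot)$ is known to oscillate by at most $W$ at each state. The optimal density then takes values in an interval $[u,v]$ with $v/u\le e^{W/\tau}$. Its second moment is at most $u+v-uv\le(u+v)^2/(4uv)\le\cosh^2(W/(2\tau))$. Restricting $\cK$ to the densities with $\|k-\one\|_\nu\le\sinh(W/(2\tau))$ therefore leaves $Q^\star$ unchanged, and the upper bound in (ii) applies to this smaller set.

\subsection{Stability region for optimal stopping}

For optimal stopping, Lemma~\ref{lem:contraction} gives a contraction when $2\gamma\lambda<1$. Convergence holds in a larger region. For $\lambda\in[0,1]$, define
\[
\gamma_\lambda=\begin{cases}1,&\lambda\le1/\sqrt2,\\ \sqrt{4\lambda^2-1}/(2\lambda^2),&\lambda>1/\sqrt2.\end{cases}
\]
The condition $\gamma<\gamma_\lambda$ is equivalent to $2\gamma^2\lambda^2<1+\sqrt{1-\gamma^2}$.

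\begin{theorem}\label{thm:region}
Consider Q($\lambda$) for optimal stopping, with $\lambda\in[0,1]$.
\begin{enumerate}
\item[(a)] Let $\gamma<\gamma_\lambda$ and put $\vartheta=1-\gamma^2/\gamma_\lambda^2$. Under A\ref{a:model}--A\ref{a:step} with $\rho=\sigma\vartheta/2$, the map $\bar F$ has a unique zero $\theta_c$, and
\[
\E^{1/2}\|\theta_n-\theta_c\|^2\le\frac{9L^2}{\rho^2\sqrt n},\qquad \|Q_{\theta_c}-Q^\star\|_\mu\le\frac{\app}{\vartheta}.
\]
\item[(b)] Let $\gamma>\gamma_\lambda$. There is an instance satisfying A\ref{a:model}--A\ref{a:feat}, with $d=1$ and zero rewards and payoffs, on which the iterates started from $\theta_0=1$ tend to $+\infty$ almost surely. This holds for all nonincreasing step sizes with $\alpha_0\le1/(2L)$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.} The slope of the backup lies in $[0,1]$. We find one quadratic form that controls the effect of all such slopes, and it gives strong monotonicity of $-\bar F$ when $\gamma<\gamma_\lambda$. For $\lambda>1/\sqrt2$ the quadratic bound is tight on two rays, one with slope $0$ and one with slope $1$. Arranging these rays along a cycle gives the divergent instance. See Appendix~\ref{app:region}.

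\section{Conclusion}

We have found the optimal $L^2$ approximation factor for learning optimal values from a trajectory, and shown that Q-learning with suitably chosen traces achieves it. For optimal stopping, the best choice is $\lambda=1/2$ for every discount factor. Our lower bound concerns value estimation without the ability to reset to chosen states. The corresponding constant for the loss of the learned policy is not determined here, and neither is the behavior of Q($\lambda$) on the curve $\gamma=\gamma_\lambda$.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\nu,\ \mu$ & Behavior distribution and stationary law\\
$\cK,\ g,\ \psi$ & Allowed densities, bonus and backup\\
$\cT,\ \cT_{c,m}$ & Bellman operator and its version with traces\\
$\app$ & Distance from $Q^\star$ to the span of the features\\
$R(c),\ \kappa_m(c)$ & Radius of $\cK$ around $c$ and Lipschitz bound for $\cT_{c,m}$\\
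$F_t,\ \bar F,\ \theta_c$ & Update direction, its steady-state mean and the zero of $\bar F$\\
$C^\star$ & Optimal approximation factor\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
The fixed point property follows from $\cT Q^\star=Q^\star$. By Jensen's inequality and invariance of $\mu$,
\begin{equation}\label{eq:jensen}
\|\rP v\|_\mu\le\|v\|_\mu\qquad\text{for all }v:\cS\to\R .
\end{equation}
With the Cauchy--Schwarz inequality, this gives $\|\rP_cQ\|_\mu\le\|c\|_\nu\|Q\|_\mu$.

The function $q\mapsto\psi(s,q)-\ip cq_\nu$ is a supremum of affine functions with slopes $k-c$, $k\in\cK$. It is therefore $R(c)$-Lipschitz for $\|\cdot\|_\nu$. By \eqref{eq:jensen}, the operator $\mathcal N=\cT-\gamma\rP_c$ is $\gamma R(c)$-Lipschitz for $\|\cdot\|_\mu$. Telescoping gives
\[
\cT_{c,m}Q=(\gamma\rP_c)^mQ+\sum_{0\le j<m}(\gamma\rP_c)^j\mathcal NQ,
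\]
where the first term is zero if $m=\infty$. With $x=\gamma\|c\|_\nu$, the Lipschitz constant of the right side is at most $x^m+\gamma R(c)(1-x^m)/(1-x)=\kappa_m(c)$.
\end{proof}

Let $\cF_t$ be generated by $s_t$ and all observations before it, so that $\theta_t$ is $\cF_t$-measurable. For $f:\R^d\to\R^d$, let $[f]$ be the maximum of $\|f(0)\|$ and the Lipschitz constant of $f$. This is a norm, and $\|f(\theta)\|\le[f](1+\|\theta\|)$.

\begin{lemma}\label{lem:poisson}
Assume A\ref{a:model}--A\ref{a:feat} and let $(c,m)$ be admissible. Then $[F_t]\le L/3$ and $[\bar F]\le L/3$. There are $\cF_t$-measurable random maps $u_t$ with $[u_t]\le L$ such that, for all $\theta$,
\begin{equation}\label{eq:poisson}
\E[F_t(\theta)+u_{t+1}(\theta)\mid\cF_t]=\bar F(\theta)+u_t(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $w_j=(\gamma\|c\|_\infty)^j$ and
\[
f_{i,j}(\theta)=\gamma^j\phi(s_i,a_i)\,c(a_{i+1})\cdots c(a_{i+j})\,\delta_{i+j}(\theta),
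\]
with $f_{i,j}=0$ for $i<0$. Then $F_t=\sum_{j<m}f_{t-j,j}$. Since $|\delta_t(0)|\le2$ and $\delta_t$ is $2$-Lipschitz, $[f_{i,j}]\le2w_j$.

For $i\ge0$, the Markov property gives $\E[f_{i,j}(\theta)\mid\cF_i]=\tilde f_j(\theta,s_i)$ for a deterministic map $\tilde f_j$. Its average over $s_i\sim\mu$ is
\[
\bar f_j(\theta)=\E_\mu\big[\phi\,(\gamma\rP_c)^j(\cT Q_\theta-Q_\theta)\big].
\]
Thus $\bar F=\sum_{j<m}\bar f_j$, and both $[F_t]$ and $[\bar F]$ are at most $2\sum_{j<m}w_j\le L/3$. Define
\[
u_t=\sum_{l\ge t}\big(\E[F_l\mid\cF_t]-\bar F\big)=\sum_{j<m}\ \sum_{i\ge t-j}\big(\E[f_{i,j}\mid\cF_t]-\bar f_j\big).
\]
For fixed $j$, each of the $j$ terms with $i<t$ has norm at most $4w_j$. By A\ref{a:mix}, a term with $i\ge t$ has norm at most $4w_j4^{-\lfloor(i-t)/\tmix\rfloor}$. So the series converges absolutely, and
\[
[u_t]\le\sum_{j<m}w_j\big(4j+\tfrac{16}3\tmix\big)\le L .
\]
The tower property gives \eqref{eq:poisson}.
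\end{proof}

\begin{lemma}\label{lem:sa}
Assume A\ref{a:model}--A\ref{a:step}, let $(c,m)$ be admissible, and suppose that
\begin{equation}\label{eq:monotone}
\ip{\theta-\theta'}{\bar F(\theta)-\bar F(\theta')}\le-\rho\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'.
\end{equation}
Then $\bar F$ has a unique zero $\theta_c$, and $\E^{1/2}\|\theta_n-\theta_c\|^2\le9L^2/(\rho^2\sqrt n)$.
\end{lemma}

\begin{proof}
Since $\bar F$ is Lipschitz, \eqref{eq:monotone} makes $\theta\mapsto\theta+\alpha\bar F(\theta)$ a contraction for small $\alpha>0$. This gives the unique zero. Also $\|\theta_c\|\le\|\bar F(0)\|/\rho\le L/(3\rho)$. As $L\ge6$ and $\rho\le1$, we have $B:=1+\|\theta_c\|\le L/(2\rho)$. Set
\[
\Delta_t=\theta_t-\theta_c,\qquad N_t=B+\|\Delta_t\|,\qquad H_t(\theta)=\ip{\theta-\theta_c}{u_t(\theta)},\qquad V_t=\|\Delta_t\|^2+2\alpha_tH_t(\theta_t).
\]
By Lemma~\ref{lem:poisson}, $\|\theta_{t+1}-\theta_t\|\le\alpha_tLN_t$, and $|H_t(\theta_t)|$ and $|H_{t+1}(\theta_t)|$ are at most $LN_t^2$. Since $\alpha_t\le\rho/(36L^2)$, it follows that $N_{t+1}\le2N_t$ and
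\begin{equation}\label{eq:sandwich}
\tfrac12\|\Delta_t\|^2-4\alpha_tLB^2\le V_t\le\tfrac32\|\Delta_t\|^2+4\alpha_tLB^2 .
\end{equation}
Moreover,
\[
|H_{t+1}(\theta_{t+1})-H_{t+1}(\theta_t)|\le\|\theta_{t+1}-\theta_t\|\,(LN_{t+1}+L\|\Delta_t\|)\le3\alpha_t^2L^2N_t^2 .
\]
Expanding $\|\Delta_{t+1}\|^2$ and using $0\le\alpha_t-\alpha_{t+1}\le\alpha_t^2$, we obtain
\[
V_{t+1}\le\|\Delta_t\|^2+2\alpha_t\ip{\Delta_t}{F_t(\theta_t)+u_{t+1}(\theta_t)}+9\alpha_t^2L^2N_t^2 .
\]
Now apply \eqref{eq:poisson} and \eqref{eq:monotone}, then the bound on $\alpha_t$, and then \eqref{eq:sandwich}:
\begin{align*}
\E[V_{t+1}\mid\cF_t]&\le V_t-2\rho\alpha_t\|\Delta_t\|^2+18\alpha_t^2L^2(B^2+\|\Delta_t\|^2)\\
&\le V_t-\tfrac32\rho\alpha_t\|\Delta_t\|^2+18\alpha_t^2L^2B^2\\
&\le(1-\rho\alpha_t)V_t+22\alpha_t^2L^2B^2 .
\end{align*}
With $K=144L^2B^2/\rho^2$ and $x=t+t_0$, this implies $\E V_{t+1}\le(1-2/x)\E V_t+K/x^2$. We have $V_0\le2B^2=K/t_0$ and $(x-1)/x^2\le1/(x+1)$. Hence $\E V_t\le K/(t+t_0)$ by induction. Finally, \eqref{eq:sandwich} gives
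\[
\E\|\Delta_n\|^2\le\frac{304L^2B^2}{\rho^2n}\le\frac{76L^4}{\rho^4n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\kappa=\kappa_m(c)<1$ and $e=Q_\theta-Q_{\theta'}$. By Lemma~\ref{lem:contraction} and A\ref{a:feat},
\[
\ip{\theta-\theta'}{\bar F(\theta)-\bar F(\theta')}=\ip e{\cT_{c,m}Q_\theta-\cT_{c,m}Q_{\theta'}}_\mu-\|e\|_\mu^2\le-(1-\kappa)\sigma\|\theta-\theta'\|^2 .
\]
So Lemma~\ref{lem:sa} applies. Let $\Pi$ be the orthogonal projection onto the span of the features in $L^2(\mu)$. The equation $\bar F(\theta_c)=0$ says that $Q_{\theta_c}=\Pi\cT_{c,m}Q_{\theta_c}$. Therefore
\[
\|Q_{\theta_c}-Q^\star\|_\mu^2=\|\Pi(\cT_{c,m}Q_{\theta_c}-\cT_{c,m}Q^\star)\|_\mu^2+\app^2\le\kappa^2\|Q_{\theta_c}-Q^\star\|_\mu^2+\app^2 .
\]
Together with $\|Q_{\theta_n}-Q_{\theta_c}\|_\mu\le\|\theta_n-\theta_c\|$, this proves \eqref{eq:upper}.
\end{proof}

\section{Construction of the Hard Instances}

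In this section $g=0$, so the backup is $\psi(q)=\max_{k\in\cK}\ip kq_\nu$. It is nondecreasing and positively homogeneous. The first lemma turns the absence of good trace coefficients into a pair of random vectors. In the construction, $M$ will be represented by the feature and $h$ will be hidden in the rewards.

\begin{lemma}\label{lem:dual}
Let $0<\kappa<\min\{\kappa^\star,1\}$. There is a finitely supported pair $(M,h)$ of random vectors in $\R^{\cA}$ such that
\[
M\ge0,\quad \E[h\mid M]=0,\quad \E\|M\|_\nu^2=\kappa^2,\quad \E\|h\|_\nu^2=1-\kappa^2,\quad \gamma\E\psi(M+h)\ge\kappa .
\]
\end{lemma}

\begin{proof}
Every $c\in\R^{\cA}$ satisfies
\begin{equation}\label{eq:primal}
R(c)+\kappa\|c\|_\nu\ge\kappa/\gamma .
\end{equation}
This is clear if $\gamma\|c\|_\nu\ge1$, and follows from $\kappa(c)\ge\kappa$ otherwise. Let $\mathcal D$ be the convex hull of the compact set $\{(\psi(u),u):\|u\|_\nu=1\}$. Since $R(c)=\max_{\|u\|_\nu=1}\{\psi(u)-\ip cu_\nu\}$, the left side of \eqref{eq:primal} equals
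\[
\max\big\{x-\ip c{\bar u-y}_\nu:\ (x,\bar u)\in\mathcal D,\ \|y\|_\nu\le\kappa\big\}.
\]
The objective is affine in $c$ and affine in $(x,\bar u,y)$, and the latter ranges over a compact convex set. By the minimax theorem \cite{sion}, the maximum can be exchanged with the infimum over $c$. So one point $(x,\bar u,y)$ makes the objective at least $\kappa/\gamma$ for all $c$. This forces $\bar u=y$ and $x\ge\kappa/\gamma$. By the definition of $\mathcal D$, there is a finitely supported random vector $U$ with
\[
\|U\|_\nu=1,\qquad \E U=\bar u,\qquad \|\bar u\|_\nu\le\kappa,\qquad \gamma\E\psi(U)\ge\kappa .
\]

Choose $p\in[0,1)$ with $p+(1-p)\|\bar u\|_\nu^2=\kappa^2$. Using a coin independent of $U$, let $(M',h)=(U,0)$ with probability $p$, and $(M',h)=(\bar u,U-\bar u)$ otherwise. Then $M'+h=U$, $\E[h\mid M']=0$, $\E\|M'\|_\nu^2=\kappa^2$ and $\E\|h\|_\nu^2=1-\kappa^2$.

Finally, put $M=(M')^++t\one$. Since $\E\|(M')^+\|_\nu^2\le\kappa^2$, some $t\ge0$ gives $\E\|M\|_\nu^2=\kappa^2$. The vector $M$ is a function of $M'$, so $\E[h\mid M]=0$. Also $M+h\ge U$, so $\psi(M+h)\ge\psi(U)$.
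\end{proof}

\begin{lemma}\label{lem:family}
Let $0\le C<C^\star$. There are a finite set $\mathcal O$ and positive constants $\tmix,\sigma,\varepsilon_0,J_0$ such that, for each $J\ge J_0$, there are transitions on $\cS=\mathcal O\times\{1,\dots,J\}$, a scalar feature and a random mean reward function $r$ with the following properties.
\begin{enumerate}
\item[(i)] A\ref{a:mix} and A\ref{a:feat} hold. Along a stationary trajectory, the second coordinates of the states are independent and uniform.
\item[(ii)] The vectors $r(s,\cdot)$, $s\in\cS$, are independent, have mean zero and lie in $[-1,1]^{\cA}$.
\item[(iii)] Inequality \eqref{eq:gap} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\kappa<\min\{\kappa^\star,1\}$ with $C\sqrt{1-\kappa^2}<1$. Take $(M,h)$ from Lemma~\ref{lem:dual} and put $v=\gamma\E\psi(M+h)\ge\kappa$.

For distinct $k_1,k_2\in\cK$ and $u=k_1-k_2$, we have $\psi(u)+\psi(-u)\ge\|u\|_\nu^2>0$. Multiplying $u$ by a fair sign and a suitable constant gives a centered random vector $h^\circ$ with $\gamma\E\psi(h^\circ)=v$. Let $D=\E\|h^\circ\|_\nu^2$, and fix an integer $N$ so large that
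\[
\varepsilon_1:=1-C\sqrt{1-\kappa^2+D/N}>0 .
\]
A parameter $0<\eta\le1/(4N+4)$ will be chosen at the end.

\emph{Transitions.} A state consists of a type in $\mathcal O$ and a label in $\{1,\dots,J\}$. The label is redrawn uniformly at each step. A type is either a resting type $\partial$ or a triple $(i,\beta,M)$, where $i\in\{1,\dots,N+1\}$ is a layer and $\beta\ge0$ is a scale. On entering a layer $i\le N$, the third coordinate is a fresh copy of $M$. In layer $N+1$ it is zero. The moves are as follows.
\begin{itemize}
\item From $\partial$, enter layer $1$ with scale $1$ with probability $\eta$, and otherwise stay at $\partial$.
\item From $(i,\beta,M)$ with $i\le N$, under action $a$, enter layer $i+1$ with scale $\beta M(a)/v$.
\item From layer $N+1$, move to $\partial$.
\end{itemize}
The set $\mathcal O$ of types reachable from $\partial$ is finite. From any state, after $N+1$ steps the chain is at $\partial$, with a uniform label, with probability at least $(1-\eta)^{N+1}\ge3/4$. So A\ref{a:mix} holds with $\tmix=N+1$.

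Each layer has stationary mass $\pi=\eta/(1+(N+1)\eta)\ge\eta/2$. Within layer $i$, the scale is independent of the third coordinate and has second moment $b_i=(\kappa/v)^{2(i-1)}$. These numbers are nonincreasing, so
\begin{equation}\label{eq:Lambda}
\Lambda:=b_1+\dots+b_N\ge\max\{1,Nb_{N+1}\}.
\end{equation}

\emph{Feature and rewards.} Independently for each state $s$ of type $(i,\beta,M)$, draw a vector $h_s$. Use the conditional law of $h$ given $M$ if $i\le N$, and the law of $h^\circ$ if $i=N+1$. Set
\[
\phi(s,a)=\zeta\beta M(a),\qquad r(s,a)=\zeta\beta h_s(a),
\]
and let $\phi=r=0$ at $\partial$. The constant $\zeta>0$ is chosen, independently of $\eta$ and $J$, so that $|\phi|\le1$ and $|r|\le1$. Then A\ref{a:feat} holds with $\sigma=\zeta^2\pi\Lambda\kappa^2$. This proves (i) and (ii).

\emph{The value function.} We show that $Q^\circ=\phi+r$ is close to $Q^\star$. Its Bellman residual is
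\[
(\cT Q^\circ-Q^\circ)(s,a)=\gamma\sum_{s'}\rP(s'\mid s,a)\,\psi\big(Q^\circ(s',\cdot)\big)-\phi(s,a).
\]
In a layer $i\le N$, homogeneity of $\psi$ shows that the first term has prior mean $\zeta(\beta M(a)/v)\,v=\phi(s,a)$. So the residual has prior mean zero there. It vanishes in layer $N+1$, and its prior mean at $\partial$ is $\eta\zeta v$.

The residual depends only on the type of $s$ and on $a$. For each of these finitely many pairs it is an average of $J$ independent bounded terms, one for each label. The law of large numbers and the contraction property of $\cT$ give
\begin{equation}\label{eq:close}
\limsup_{J\to\infty}\E\|Q^\star-Q^\circ\|_\infty\le\frac{\eta\zeta v}{1-\gamma}.
\end{equation}
Since $\E\|M+h\|_\nu^2=1$, the law of large numbers and \eqref{eq:Lambda} also give
\begin{align*}
\lim_{J\to\infty}\E\|Q^\circ\|_\mu&=\zeta\sqrt{\pi(\Lambda+Db_{N+1})}\ \ge\ \zeta\sqrt{\pi\Lambda},\\
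\lim_{J\to\infty}\E\|r\|_\mu&=\zeta\sqrt{\pi\big((1-\kappa^2)\Lambda+Db_{N+1}\big)}\ \le\ \zeta\sqrt{\pi\Lambda}\sqrt{1-\kappa^2+D/N}.
\end{align*}
Taking $\theta=1$ shows that $\app\le\|r\|_\mu+\|Q^\star-Q^\circ\|_\infty$. With \eqref{eq:close} and $\pi\Lambda\ge\eta/2$, we conclude that
\[
\liminf_{J\to\infty}\E\big[\|Q^\star\|_\mu-C\app\big]\ge\zeta\Big(\varepsilon_1\sqrt{\eta/2}-\frac{(1+C)\eta v}{1-\gamma}\Big).
\]
Fix $\eta$ small enough to make the right side positive, and call its value $4\varepsilon_0$. Then (iii) holds for all large $J$.
\end{proof}

\begin{lemma}\label{lem:testing}
Let $\omega\in(0,1]$, and let $\mathsf P_0,\mathsf P_1$ be the laws of the data in the proof of Theorem~\ref{thm:lower}. Then $d_{\mathrm{tv}}(\mathsf P_0,\mathsf P_1)\le\omega^2n/\sqrt J$.
\end{lemma}

\begin{proof}
The sequence of states and actions has the same law under both measures and is independent of $r$. Condition on this sequence. Let $n_{s,a}$ count the times $t<n$ with $(s_t,a_t)=(s,a)$, and let $n_s=\sum_an_{s,a}$. Rewards collected at different states are independent under both measures. So the conditional Kullback--Leibler divergence of $\mathsf P_1$ from $\mathsf P_0$ is a sum of terms $\mathrm{KL}_s$.

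If $n_s\le1$, then $\mathrm{KL}_s=0$ because $r(s,\cdot)$ is centered. In general, $\mathrm{KL}_s$ is at most the logarithm of the second moment of the likelihood ratio under $\mathsf P_0$. With an independent copy $r'$ of $r$, this gives
\[
\mathrm{KL}_s\le\log\E\prod_a\big(1+\omega^2r(s,a)r'(s,a)\big)^{n_{s,a}}
\le\log\E\exp\Big(\omega^2\sum_an_{s,a}r(s,a)r'(s,a)\Big)\le\frac{\omega^4n_s^2}2 .
\]
The last step is Hoeffding's lemma for a centered variable bounded by $\omega^2n_s$. Hence $\mathrm{KL}_s\le\omega^4n_s(n_s-1)$ in all cases.

The labels are independent and uniform, so $\E\sum_sn_s(n_s-1)\le n^2/J$. Thus $\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\omega^4n^2/J$, and Pinsker's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:region}}\label{app:region}

There is one action, so all functions are defined on $\cS$. Write
\[
Y(Q)=\cT_{\lambda,\infty}Q-Q=(I-\gamma\lambda\rP)^{-1}(\cT Q-Q),\qquad \bar F(\theta)=\E_\mu[\phi\,Y(Q_\theta)].
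\]
Let $b=\lambda$ if $\lambda\le1/\sqrt2$, and $b=1/(2\lambda)$ otherwise. In both cases $0\le b<1$.

\begin{lemma}\label{lem:quadratic}
For all real $e,y$ and all $\xi\in[0,1]$,
\begin{equation}\label{eq:quadratic}
\gamma_\lambda^2(\xi e+\lambda y)^2\le e^2+2bey+y^2 .
\end{equation}
If $\lambda>1/\sqrt2$, equality holds for $\xi=0$, $(e,y)=(-1,2\lambda)$, and for $\xi=1$, $(e,y)=(\lambda,2\lambda^2-1)$.
\end{lemma}

\begin{proof}
The left side is convex in $\xi$, so it suffices to check the endpoints. The right side minus the left side is given in the following table, from which both claims follow.
\[
\begin{array}{c|cc}
&\xi=0&\xi=1\\ \hline
\lambda\le1/\sqrt2&(e+\lambda y)^2+(1-2\lambda^2)y^2&(1-\lambda^2)y^2\\[3pt]
\lambda>1/\sqrt2&\big(e+\frac y{2\lambda}\big)^2&\big(\frac{2\lambda^2-1}{2\lambda^2}e-\frac y{2\lambda}\big)^2
\end{array}
\]
\end{proof}

\begin{proof}[Proof of part (a)]
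For two functions $Q,Q'$, put $e=Q-Q'$ and $y=Y(Q)-Y(Q')$. The backup is nondecreasing and $1$-Lipschitz, so $\psi(s,Q(s))-\psi(s,Q'(s))=\xi(s)e(s)$ for some $\xi(s)\in[0,1]$. The definition of $Y$ then gives $e+y=\gamma\rP(\xi e+\lambda y)$. By \eqref{eq:jensen} and \eqref{eq:quadratic},
\[
\|e+y\|_\mu^2\le(1-\vartheta)\big(\|e\|_\mu^2+2b\ip ey_\mu+\|y\|_\mu^2\big).
\]
Since $0<1-(1-\vartheta)b\le1$, rearranging yields
\begin{equation}\label{eq:angle}
\ip ey_\mu\le-\frac\vartheta2\big(\|e\|_\mu^2+\|y\|_\mu^2\big).
\end{equation}
For $Q=Q_\theta$ and $Q'=Q_{\theta'}$, this implies \eqref{eq:monotone} with $\rho=\sigma\vartheta/2$. Lemma~\ref{lem:sa} gives the unique zero and the rate.

Now take $Q=Q_{\theta_c}$ and $Q'=Q^\star$. Then $y=Y(Q_{\theta_c})$ is orthogonal to the features, so $|\ip ey_\mu|\le\app\|y\|_\mu$. By \eqref{eq:angle}, $\vartheta\|e\|_\mu\|y\|_\mu\le\app\|y\|_\mu$. This proves the error bound if $\|y\|_\mu>0$. If $\|y\|_\mu=0$, then \eqref{eq:angle} gives $\|e\|_\mu=0$.
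\end{proof}

\begin{proof}[Proof of part (b)]
Here $\lambda>1/\sqrt2$. Denote the two equality cases of Lemma~\ref{lem:quadratic} by $(e_-,y_-)=(-1,2\lambda)$ and $(e_+,y_+)=(\lambda,2\lambda^2-1)$. Both have $e+y>0$ and $\xi e=e^+$. They and their positive multiples satisfy
\begin{equation}\label{eq:equality}
\gamma_\lambda^2(e^++\lambda y)^2=(e+y)^2-2(1-b)ey .
\end{equation}
Let $\ell_\pm>0$ be the ratio $(e^++\lambda y)/(e+y)$ at $(e_\pm,y_\pm)$. Since $e_-y_-<0<e_+y_+$, identity \eqref{eq:equality} gives $1/\ell_-<\gamma_\lambda<1/\ell_+$. Geometric means with rational weights are dense between these endpoints. So there are $\gamma'\in(\gamma_\lambda,\gamma)$ and positive integers $i,j$ with
\[
(\gamma'\ell_+)^i(\gamma'\ell_-)^j=1 .
\]

Form a cycle of $i+j$ states, of which $i$ have sign $+$ and $j$ have sign $-$. Write $\ell(x)$ for the ratio associated with the sign of $x$. By the last identity, there is a positive function $w$ on the cycle with $w(x-1)=\gamma'\ell(x)w(x)$. Let $(e(x),y(x))$ be the positive multiple of $(e_\pm,y_\pm)$, according to the sign of $x$, whose coordinates sum to $w(x)$. Scale $w$ so that $|e|\le1$. Then
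\begin{equation}\label{eq:cycle}
e(x)+y(x)=\gamma'\big(e(x+1)^++\lambda y(x+1)\big).
\end{equation}
Summing \eqref{eq:equality} over the cycle gives
\begin{equation}\label{eq:positive}
2(1-b)\sum_xe(x)y(x)=\big(1-(\gamma_\lambda/\gamma')^2\big)\sum_xw(x)^2>0 .
\end{equation}

Add a state $\partial$ with $e(\partial)=y(\partial)=0$, and define a kernel $\rP_\eta$ as follows. From a cycle state $x$, move to $x+1$ with probability $\gamma'/\gamma$, and otherwise to $\partial$. From $\partial$, move to a uniform cycle state with probability $\eta$, and otherwise stay. For $\eta\in(0,1)$ this chain is irreducible and aperiodic. By rotational symmetry, its invariant law gives all cycle states the same mass.

Take $\phi=e$ and zero rewards and payoffs. Then $Y(\phi)=(I-\gamma\lambda\rP_\eta)^{-1}(\gamma\rP_\eta e^+-e)$. This is continuous in $\eta$, and by \eqref{eq:cycle} it equals $y$ at $\eta=0$. By \eqref{eq:positive}, we can fix $\eta>0$ so small that $\bar F(1)=\ip e{Y(\phi)}_\mu>0$.

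For $\theta>0$ we have $F_t(\theta)=\theta F_t(1)$, and $|F_t(1)|\le L$. Since $\alpha_tL\le1/2$, the iterates stay positive. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
\[
\log\theta_n\ge\bar F(1)\sum_{t<n}\alpha_t+\sum_{t<n}\alpha_t\big(F_t(1)-\bar F(1)\big)-L^2\sum_{t<n}\alpha_t^2 .
\]
By Lemma~\ref{lem:poisson}, $F_t(1)-\bar F(1)$ is the sum of a bounded martingale difference and $u_t(1)-u_{t+1}(1)$. The weighted sum of the martingale differences converges almost surely, because $\sum_t\alpha_t^2<\infty$. The weighted sum of the remaining terms is bounded, by summation by parts and monotonicity of $(\alpha_t)$. Since $\sum_t\alpha_t=\infty$, we conclude that $\theta_n\to\infty$ almost surely.
\end{proof}

\end{document}
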